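# NaPLe: Name Pruning Gives Flat Prompts Optimal Base-to-New Generalization in Vision-Language Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharpness-aware prompt learning assumes that a flat prompt with low error on $M$ base classes will also classify $K$ unseen classes. We show that this can fail for every optimizer, and that it becomes true for every frozen model after a simple correction. The correction, NaPLe (Name Pruning for Prompt Learning), scores the new class names on one stored image per base class and removes a few of them. It needs no gradients and no images of the new classes. Suppose that classes are drawn independently from one population, that $K\le M$, and that a prompt of norm at most $B$ in $\mathbb R^d$ has training error at most $\varepsilon$ throughout a ball of radius $\rho$. After a random perturbation within this ball and pruning, its new-class error is at most $\varepsilon+O(\sqrt{\varepsilon D/M}+D/M)$, where $D=d\log(B/\rho)$. A variant attains the same excess risk for every $K$, however large. For $\varepsilon\ge D/M$ we prove a matching lower bound for all predictors. The minimax number of base classes is therefore independent of the number of new classes.

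## 1 Introduction

Prompt learning adapts a frozen Vision-Language Model (VLM) such as CLIP [1] by training a few context vectors [2]. Its standard test splits the classes of a dataset in half, trains on the base half and evaluates on the new half [3]. Gains on base classes often come with losses on new ones. Rajoli et al. [4] call this the performance-generalization dilemma. Their optimizer, SAMPLe, addresses it by seeking minima that are both low and flat. Their evidence on new classes is experimental, and their theorem concerns the gradient norm of the training objective. This leaves open what a low, flat minimum guarantees on classes it has never seen.

The usual argument for flatness [5] covers fresh images of the same classes. For fresh classes the error is not an average of independent terms, because one class name can attract the images of all the others. The standard treatment of this dependence gives an effective sample size of $\lfloor M/K\rfloor$, which equals one in the half-and-half protocol.

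We show that the full sample size $M$ can be recovered. Up to an ordinary sampling error, the base-to-new gap of a flat prompt is caused by a small set of new names, and the base images suffice to find them. Our contributions are as follows:

- We introduce NaPLe and prove a PAC-Bayes bound on its new-class top-1 error in terms of the ordinary base training error. The leading constant tends to one, and the complexity term is divided by $M$ (Theorem 1). No smoothness, margin or temperature assumption is needed.
- We determine the minimax excess risk relative to the best flat prompt. It is $\Theta(\sqrt{\varepsilon D/M})$ for all $K\ge2$ and $\varepsilon\ge D/M$, with no logarithmic factor in $K$ or $M$ (Theorem 2).
- We show that a correction is necessary. In one model, any optimizer that improves the base training error drives new-class accuracy toward zero, although arbitrarily flat zero-error prompts exist (Proposition 1).

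## 2 Related Work

**Prompt learning and SAM.** GCSCoOp [6] and SAMPLe [4] bring sharpness-aware minimization (SAM) [5] to base-to-new generalization. Marouf et al. [7] study the trade-off through conflicting gradients and an idealized information-theoretic model. Akinwande et al. [8] give PAC-Bayes bounds for prompts on a fixed set of classes. Our model of randomly drawn classes follows Zheng et al. [9].

**Contrastive generalization** is the closest theory. Lei et al. [10] obtain logarithmic dependence on the number of negatives, but give each training example its own independent negatives. For a reused pool, Hieu and Ledent [11] use U-statistics, and their effective sample size for many negatives is the pool size divided by the number of negatives. They refine this analysis for many classes in [12]. Van Elst and Ghoshdastidar [13] certify the pairwise zero-one risk and the SimCLR loss, the latter with a constant that depends on batch size and temperature. These bounds concern a fixed scorer. By Proposition 1, our rate for top-1 error cannot hold for an uncorrected prompt.

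**Hubs** are points that are nearest neighbors of unusually many queries [14]. They are known to harm zero-shot prediction [15], including in CLIP [16]. Correcting them with a bank of training queries is the idea of Querybank Normalisation [17]. Our contribution is a correction of this kind with a distribution-free, minimax-optimal guarantee. Its counting rule is the BALANCE rule for online $b$-matching [18]. The proofs also use the regret calculation of online gradient descent [19], exponential weights [20], PAC-Bayes change of measure [21], and Marton's coupling [22] applied in the manner of Talagrand's certificate arguments [23].

## 3 Preliminaries

**Prompt Learning in VLM:** A prompt $\theta\in\mathbb R^d$ gives image $x$ and class name $c$ a score $s_\theta(x,c)$, and $\theta=0$ is the zero-shot prompt. Our upper bounds allow any measurable score. Our lower bounds use cosine similarities of embeddings. A name $c'$ *steals* the labeled image $z=(x,c)$ if $s_\theta(x,c')\ge s_\theta(x,c)$.

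**Base and New Classes:** A class consists of a name and a distribution of images. A *task* is a distribution over classes. The base sample $S$ contains $M\ge2$ independent classes, with names $c_1,\dots,c_M$ and $n\ge1$ independent images each. Let $z_t$ be the first labeled image of class $t$, and let $\mu$ be its law.

At test time, $K\ge2$ further independent classes are drawn, with name list $C$. The test example $z$ comes from the class at a uniform position $J\in[K]$. Let $C^-$ be $C$ with position $J$ removed. Then $z\sim\mu$ is independent of $C^-$. The new-class error is
$$R(\theta)=\Pr(\text{some name in }C^-\text{ steals }z).$$

For $K\le M$, the training error $\hat R(\theta)$ is the probability that a uniform training image is stolen by one of $K-1$ other base names, chosen uniformly without replacement. It equals the ordinary training error when $K=M$ and is at most that error otherwise. For a distribution $Q$ over prompts we write $R(Q)=\mathbb E_{\theta\sim Q}R(\theta)$, and similarly for other quantities.

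**Sharpness-aware Prompt Learning:** Define
$$\hat R_\rho(\theta)=\sup_{\|\epsilon\|\le\rho}\hat R(\theta+\epsilon),\qquad R^*_\rho=\inf_{\|\theta\|\le B}\ \sup_{\|\epsilon\|\le\rho}R(\theta+\epsilon).$$
A stolen image has cross-entropy at least $\log2$, so $\hat R_\rho$ is at most the SAM objective divided by $\log 2$. We write $D=d\log(B/\rho)$ and assume $B\ge9\rho$ whenever $D$ appears. All implied constants are universal.

### 3.1 Rare Names Hinder Every Optimizer

A prompt can turn names absent from the base sample into hubs without changing the training landscape around it. Flatness cannot detect this.

**Proposition 1.** *Let $2\le K\le M$ and $2\le d\le M/2$. There is a cosine model with embeddings in $\mathbb R^4$, Lipschitz in $\theta$, and a finite family of tasks with the following properties. On each task $R(0)=1/4$, and $R$ vanishes on balls of every radius. Yet for every $n$ and every randomized optimizer $S\mapsto\hat\theta$, some task in the family satisfies*
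$$\mathbb E\Big[(1-R(\hat\theta))\,\mathbf 1\{\hat R(\hat\theta)<\hat R(0)\}\Big]\le\frac dM+\exp\Big(-\frac{(d-1)(K-1)}{16M}\Big).$$

Take $K=M$ and $d=\lceil32\log M\rceil+1$. An optimizer that improves on the zero-shot training error whenever possible then lowers new-class accuracy from $3/4$ to $O(\log M/M)$. The proof is in Appendix A.5.

## 4 NaPLe

A zero-shot classifier is given the new names before it predicts. NaPLe tests these names on base images, whose labels are known.

### 4.1 NaPLe Analysis and Algorithm

> **Algorithm 1: NaPLe**
>
> **Require:** prompt $\theta$, base images $z_1,\dots,z_M$, new names $C$, integer cap $H\ge1$.
>
> 1. Set $h_j=0$ for every $j\in[K]$.
> 2. For $t=1,\dots,M$, consider the names $j$ that steal $z_t$ and have $h_j<H$. If there are any, add one to the smallest of their counters, breaking ties by the smallest index.
> 3. Draw $U$ uniformly from $\{1,\dots,H\}$ and remove every name with $h_j\ge U$.
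> 4. Classify each test image by its highest-scoring remaining name.

The counters take $MK$ score evaluations. Each base image charges only one name, so an image that every name steals does little damage. A hub collects many charges and is removed with probability $h_j/H$.

Let $R^H(\theta)$ be the probability, given $S$, that the true name is removed or that another remaining name steals the test example. Thus every image of a removed class counts as an error.

### 4.2 Base-to-New Generalization of NaPLe

**Theorem 1.** *Fix any model, task and prior $P$ over prompts. Let $2\le K\le M$ and $\Lambda=H(K-1)/M\ge1$. With probability at least $1-\delta$ over $S$, every distribution $Q$ over prompts satisfies*
$$R^H(Q)\le e^{8/\Lambda}\Big(\min\{\hat R(Q),R(Q)\}+38\Lambda\Delta\Big),\qquad \Delta=\frac{\mathrm{KL}(Q\|P)+\log(3/\delta)}{M}.\tag{1}$$
*The expected fraction of names removed is at most $2/\Lambda$ times this bound. For any $Q$ chosen from $S$, we also have*
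$$\mathbb E R^H(Q)\le e^{8/\Lambda}\big(\mathbb E\hat R(Q)+38\Lambda\,\mathbb E\,\mathrm{KL}(Q\|P)/M\big).\tag{2}$$

The same images may be used for training and pruning. The term $\hat R(Q)$ says that base performance transfers to new classes. The term $R(Q)$ says that pruning does little harm to a prompt that already transfers.

**Corollary 1 (flat prompts).** *Let $K\le M$, fix $\varepsilon\in[0,1]$, and put $\Delta=(d\log(1+B/\rho)+\log(3/\delta))/M$. Take the smallest $H$ with $\Lambda\ge8+\sqrt{\varepsilon/\Delta}$. With probability at least $1-\delta$, every $\hat\theta$ with $\|\hat\theta\|\le B$ and $\hat R_\rho(\hat\theta)\le\varepsilon$ satisfies*
$$R^H(Q)\le\varepsilon+O\big(\sqrt{\varepsilon\Delta}+\Delta\big),$$
*where $Q$ is uniform on the $\rho$-ball around $\hat\theta$. The expected fraction of names removed is $O(\sqrt{\varepsilon\Delta}+\Delta)$.*

*Proof.* Let $P$ be uniform on the ball of radius $B+\rho$, so that $\mathrm{KL}(Q\|P)=d\log(1+B/\rho)$. Apply Theorem 1 with $\hat R(Q)\le\varepsilon$, $\Lambda\le9+\sqrt{\varepsilon/\Delta}$ and $e^{8/\Lambda}\le1+14/\Lambda$. ∎

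Rounding $\hat\theta$ to a fixed $\rho$-net gives the same rate with a deterministic prompt. Gaussian $P$ and $Q$ of variance $\sigma^2$ give the dimension-free complexity $\|\hat\theta\|^2/(2\sigma^2)$.

In the example after Proposition 1, there are prompts with $\|\hat\theta\|\le5\sqrt d$ and $\hat R_1(\hat\theta)=0$. Take any optimizer that returns one, and perturb its output as in Corollary 1. On its worst task, pruning raises accuracy from $O(\log M/M)$ to $1-O(\log M\log\log M/M)$.

The key step of the proof (Lemma 3) runs the counting rule on the base classes against one another. Uneven counters $h$ make the training error unreliable, at a cost proportional to $\|h\|_2^2$. They also make pruning profitable, with a gain proportional to $\|h\|_2^2$. The gain pays for the cost.

### 4.3 Optimal Rate for Any Number of New Classes

For $K>M$ the base sample contains no $K$-way problem. We then use the counters to select the prompt as well.

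**Theorem 2.** *Let $K,M\ge2$, $n\ge1$, $B\ge9\rho$ and $\varepsilon\in[0,1]$.*

*(a) For every model there is a randomized learner that maps $(S,C)$ to one prompt and a pruned name list, and whose expected error on every task with $R^*_\rho\le\varepsilon$ is at most*
$$R^*_\rho+O\big(\sqrt{\varepsilon D/M}+D/M\big).$$

*(b) If $\varepsilon\ge D/M$, there is a cosine model for which every randomized predictor that sees $S$, $C$ and the test image has expected error at least*
$$R^*_\rho+\tfrac1{1400}\sqrt{\varepsilon D/M}$$
*on some task with $R^*_\rho\le\varepsilon$.*

In particular, $\Theta(D/\alpha^2)$ base classes are necessary and sufficient in the worst case for a small excess error $\alpha$, whatever the number of new classes or shots. With captions as names and $n=1$, both theorems also apply to recall@1 in a gallery of $K$ captions after training on $M$ image-caption pairs.

## 5 Conclusion

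A low, flat minimum does not by itself guarantee accuracy on unseen classes. After a few names are pruned, it does so at the rate of $M$ independent samples, and the optimal rate does not depend on the number of unseen classes.

These results assume that base and new classes come from one population. They apply to any flat prompt, but do not show that SAMPLe finds one. The learner of Theorem 2(a) searches a net and is not efficient in $d$, and we give no matching lower bound for $\varepsilon<D/M$. The bounds determine rates and are not numerically useful at current benchmark sizes. We have not evaluated NaPLe experimentally.

## A Appendix

We first analyze the counting rule, and then prove Theorem 1, Theorem 2 and Proposition 1.

### A.1 The Counting Rule

Step 2 of Algorithm 1 makes sense for any index sets $A_1,A_2,\dots$. Step $t$ *charges* the index $j\in A_t$ with the lexicographically least pair $(h_j,j)$, provided that $h_j<H$. Let $h^t$ be the counters before step $t$, and put
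$$w^t=\mathbf 1-h^t/H,\qquad \ell(v,A)=\max_{j\in A}v_j,\qquad \ell(v,\emptyset)=0.$$

**Lemma 1.** *Stop after any number of steps, with counters $h$ and cost $G=\sum_t\ell(w^t,A_t)$.*

*(a) $G=\sum_j\psi(h_j)$, where $\psi(k)=k-\frac{k(k-1)}{2H}$. Moreover $\|h\|_1\le\frac{2H}{H+1}G\le 2G$.*

*(b) For every $v$ with entries in $[0,1]$,*
$$G\le\Big(1+\frac1H\Big)\Big(\sum_t\ell(v,A_t)+\frac H2\|\mathbf 1-v\|_2^2\Big).$$

*(c) Delete an index $i$ from every $A_t$, and let $h',G'$ be the results of the new run. Then $h'_j\ge h_j$ for all $j\ne i$, and*
$$\sum_{j\ne i}(h'_j-h_j)\le h_i,\qquad |G'-G|\le h_i.$$

*Proof.* (a) A step that raises a counter from $k$ costs $1-k/H$, and a step that charges nothing costs zero. This gives the formula. The inequality follows from $\psi(k)\ge k(H+1)/(2H)$ for $k\le H$.

(b) A charged index belongs to $A_t$, so $\langle h,v\rangle\le\sum_t\ell(v,A_t)$. By (a) and Young's inequality,
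$$G-\frac{G}{H+1}\le G-\frac{\|h\|_1}{2H}=\|h\|_1-\frac{\|h\|_2^2}{2H}\le\langle h,v\rangle+\frac H2\|\mathbf 1-v\|_2^2 .$$

(c) We prove $h'_j\ge h_j$ by induction on the steps. It could fail only when the original run charges some $j\ne i$ with $h_j=h'_j$. In that case every other $k\in A_t\setminus\{i\}$ satisfies
$$(h'_k,k)\ge(h_k,k)>(h_j,j)=(h'_j,j),$$
so the new run also charges $j$.

Whenever the new run charges an index $k$, we have $h_k\le h'_k<H$ before that step, so the original run charges some index too. Hence $\|h'\|_1\le\|h\|_1$, which is the second claim. Finally,
$$G'-G=\sum_{j\ne i}\big(\psi(h'_j)-\psi(h_j)\big)-\psi(h_i).$$
The increments of $\psi$ on $\{0,\dots,H\}$ lie in $[0,1]$, so this is a difference of two numbers in $[0,h_i]$. ∎

Given a prompt and a name list, write $\ell(v,z)$ for $\ell(v,A)$, where $A$ indexes the names that steal $z$. A superscript $-$ marks the run on $C^-$. The next lemma controls the dependence of the counters on the test image's own name.

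**Lemma 2.** *Stop the runs on $C$ and $C^-$ after the same number of steps. The error probability over $U$ of the classifier pruned from $C$ is at most $\ell(w^-,z)+2h_J/H$.*

*Proof.* The true name is removed with probability $h_J/H$. The events $\{h_j<U\}$ are nested and have probabilities $w_j$. So the probability that some stealing name $j\ne J$ remains is the largest $w_j$ among those names. Lemma 1(c) gives $w_j\le w^-_j+h_J/H$. ∎

### A.2 Proof of Theorem 1

For a fixed prompt, define the penalized error of the best pruning:
$$\Phi=\mathbb E_{C^-}\min_{v\in[0,1]^{K-1}}\Big\{\mathbb E_{z\sim\mu}\ell(v,z)+\frac{\Lambda}{2(K-1)}\|\mathbf 1-v\|_2^2\Big\}.$$
Let $v^*=v^*(C^-)$ be the unique minimizer. The choice $v=\mathbf 1$ shows that $\Phi\le R$.

We use Marton's inequality [22] in the following form. If $\mathbb P$ is a product measure and $\mathbb Q\ll\mathbb P$, there is a coupling of $X\sim\mathbb P$ and $Y\sim\mathbb Q$ with
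$$\mathbb E\sum_i\Pr(X_i\ne Y_i\mid X)^2\le2\,\mathrm{KL}(\mathbb Q\|\mathbb P).\tag{3}$$
To recall the proof, couple $X_i$ and $Y_i$ maximally, one coordinate at a time. Let $q_i$ be the density of $\mathbb Q(\cdot\mid Y_{<i})$ with respect to $\mathbb P_i$. Then $\Pr(X_i\ne Y_i\mid X,Y_{<i})=(1-q_i(X_i))_+$. Jensen's inequality, the bound $(1-q)_+^2\le2(q\log q-q+1)$ and the chain rule give (3).

**Lemma 3.** *Let $H'=\lceil8\Lambda\rceil$ and $b=1/(4H')$. For every fixed prompt,*
$$\mathbb E_S\exp\Big(bM\Big[\frac{\Phi}{1+5b}-\hat R\Big]\Big)\le1.$$

*Proof.* For each base class $t$, choose one of its labeled images $\tilde z_t$ uniformly, and choose a uniform $(K-1)$-subset $T_t\subseteq[M]\setminus\{t\}$. The variables $X_t=(\tilde z_t,T_t)$ are independent, and $X_t$ contains the name $c_t$. Put
$$A_t=\{j\in T_t:c_j\text{ steals }\tilde z_t\},\qquad f(X)=\#\{t:A_t\ne\emptyset\}.$$
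Since $\mathbb E[f\mid S]=M\hat R$, Jensen's inequality gives $\mathbb Ee^{-bM\hat R}\le\mathbb Ee^{-bf}$.

Run the counting rule on $A_1,\dots,A_M$ with cap $H'$. Let $h$ be the final counters, and set
$$N=\|h\|_1,\qquad W=\mathbb E\big[N-b\|h\|_2^2\big].$$
As $b\|h\|_2^2\le bH'N=N/4$, we have $\mathbb EN\le4W/3$.

*Step 1: the gain from pruning.* Let $\tilde h^t$ be the counters before step $t$ in the run with index $t$ deleted, and let $v^t=\mathbf 1-\tilde h^t/H'$. These depend only on $(X_j)_{j\ne t}$, so they are independent of $\tilde z_t$ and $T_t$. The list $(c_j)_{j\in T_t}$ has the law of $C^-$, and the restriction of $v^t$ to $T_t$ is a candidate in the minimum defining $\Phi$. Each $j\ne t$ lies in $T_t$ with probability $(K-1)/(M-1)$. Therefore
$$\Phi\le\mathbb E\,\ell(v^t,A_t)+\frac{\Lambda}{2(M-1)H'^2}\,\mathbb E\|\tilde h^t\|_2^2 .$$
By Lemma 1(c), $v^t_j\le w^t_j$ for $j\neq t$, and
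$$\|\tilde h^t\|_2^2\le2\sum_{j\ne t}(h^t_j)^2+2(h^t_t)^2\le2\|h\|_2^2.$$
Sum over $t$, using $M/(M-1)\le2$ and $2\Lambda/H'^2\le b$. This gives $M\Phi\le\mathbb E[G+b\|h\|_2^2]$. By Lemma 1(a), $G=(1+2b)N-2b\|h\|_2^2$. Hence
$$M\Phi\le W+2b\,\mathbb EN\le(1+8b/3)W.\tag{4}$$

*Step 2: the cost of fluctuations.* Let $\mathbb P$ be the law of $X$, and let $d\mathbb Q\propto e^{-bf}d\mathbb P$. Take the coupling in (3) and write $p_i=\Pr(X_i\ne Y_i\mid X)$. Let $o_t\in\{0,1\}$ indicate that step $t$ of the run on $X$ charges an index.

If step $t$ charges $j$, and both $Y_t=X_t$ and $Y_j=X_j$, then $t$ is counted in $f(Y)$. Consequently
$$f(Y)\ge N-\sum_i(o_i+h_i)\mathbf 1\{X_i\ne Y_i\}.$$
Using (3), then minimizing over each $p_i$, and finally using $\sum_io_i^2=N$, we obtain
$$\begin{aligned}-\log\mathbb Ee^{-bf}&=b\,\mathbb Ef(Y)+\mathrm{KL}(\mathbb Q\|\mathbb P)\\&\ge\mathbb E\Big[bN-b\sum_i(o_i+h_i)p_i+\frac12\sum_ip_i^2\Big]\\&\ge\mathbb E\Big[bN-\frac{b^2}2\sum_i(o_i+h_i)^2\Big]\\&\ge b(W-b\,\mathbb EN)\ \ge\ b(1-4b/3)W.\end{aligned}\tag{5}$$
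Since $b\le1/32$, we have $1+8b/3\le(1+5b)(1-4b/3)$. Combining (4) and (5) proves the lemma. ∎

*Proof of Theorem 1.* Put $a=1/\Lambda\le1$. For a prompt and a sample $S$, define
$$g=\frac1M\mathbb E_{C^-}G^-,\qquad r=\mathbb E_{C^-,z}\,\ell(w^-,z),$$
$$\hat\Phi=\mathbb E_{C^-}\Big[\frac1M\sum_t\ell(v^*,z_t)+\frac{\Lambda}{2(K-1)}\|\mathbf 1-v^*\|_2^2\Big],$$
where $G^-$ and $w^-$ are taken after all $M$ steps with cap $H$.

*Bounds for every sample.* The position $J$ is uniform and independent of $C$. By Lemma 1(a) and (c), given $S$,
$$(K-1)\mathbb Eh_J=\mathbb E\sum_{j\ne J}h_j\le\mathbb E\|h^-\|_1\le2Mg.$$
Thus the expected fraction of names removed is $\mathbb Eh_J/H\le2ag$. Lemma 2 and Lemma 1(b), with $H/M=\Lambda/(K-1)$ and $1/H\le a$, now give
$$R^H\le r+4ag,\qquad g\le(1+a)\hat\Phi.\tag{6}$$

*Exponential moments.* For a random variable $V\in[0,1]$ and $0<a\le1$, convexity gives
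$$\mathbb Ee^{-aV}\le e^{-a\mathbb EV/(1+a)},\qquad\mathbb Ee^{aV}\le e^{a(1+a)\mathbb EV}.\tag{7}$$
Fix a prompt. The variables $V_t=\mathbb E_{C^-}\ell(w^{-,t},z_t)$ lie in $[0,1]$ and sum to $Mg$. The weights only decrease, so $\mathbb E[V_t\mid z_1,\dots,z_{t-1}]\ge r$ on every sample. Also, $\hat\Phi$ is an average of $M$ independent $[0,1]$ variables plus a nonnegative constant, and its mean is $\Phi$. Applying (7) one term at a time yields
$$\mathbb E_S\,e^{aM(r/(1+a)-g)}\le1,\qquad\mathbb E_S\,e^{aM(\hat\Phi-(1+a)\Phi)}\le1.\tag{8}$$

*Change of measure.* Suppose $\mathbb E_Se^{F(\theta,S)}\le1$ for every $\theta$. We have $\mathbb E_QF\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^F$ for all $Q$. By Markov's inequality, the last term is at most $\log(3/\delta)$ with probability at least $1-\delta/3$.

Apply this to Lemma 3 and to both parts of (8). With probability at least $1-\delta$, the following hold for every $Q$, with all quantities averaged over $Q$:
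$$\Phi\le(1+5b)(\hat R+\Delta/b),\qquad\hat\Phi\le(1+a)\Phi+\Lambda\Delta,\qquad r\le(1+a)(g+\Lambda\Delta).$$
Let $R_0=\min\{\hat R(Q),R(Q)\}$. Since $5b\le a$, $1/b\le36\Lambda$ and $\Phi\le R$, we have $\Phi\le(1+a)(R_0+36\Lambda\Delta)$. By (6),
$$g\le(1+a)^3(R_0+37\Lambda\Delta),$$
$$R^H\le(1+5a)g+(1+a)\Lambda\Delta\le e^{8a}(R_0+38\Lambda\Delta).$$
This proves (1) and the bound on the fraction removed. For (2), take expectations in the change of measure and use $\mathbb E_S\log\mathbb E_Pe^F\le0$. ∎

### A.3 Proof of Theorem 2(a)

Take a $\rho$-net $\mathcal N$ of the ball of radius $B$, with $\log|\mathcal N|\le d\log(1+2B/\rho)\le2D$. Its best element $\theta^*$ satisfies $R(\theta^*)\le R^*_\rho$.

**The case $K\le M$.** Minimize $\hat R$ over $\mathcal N$ and apply NaPLe with the smallest $H$ such that $\Lambda\ge8+\sqrt{\varepsilon M/D}$. The expected minimum of $\hat R$ is at most $\mathbb E\hat R(\theta^*)=R(\theta^*)$. The claim follows from (2) with $P$ uniform on $\mathcal N$.

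**The case $K>M$.** Let $H=1+\lfloor\sqrt{\varepsilon M/D}\rfloor$ and $a=1/H$. Run the counting rule on $C$ for every $\theta\in\mathcal N$. Let $G_t(\theta)$ be the cost of the first $t-1$ steps, and set
$$q_t(\theta)\propto e^{-aG_t(\theta)},\qquad F_t=-\frac1a\log\Big(\frac1{|\mathcal N|}\sum_\theta e^{-aG_t(\theta)}\Big).$$
The learner draws $t$ uniformly from $[M]$, draws $\theta\sim q_t$, and prunes with the counters $h^t(\theta)$. We show that its expected error is at most $(1+9a)\beta$, where
$$\beta=R(\theta^*)+H\log|\mathcal N|/M.$$
By the choice of $H$, this implies the claim.

*Removing the true name.* Let $\zeta=e^{a(G_t-G_t^-)}$. Lemma 1(c) gives $a|G_t-G^-_t|\le ah^t_J\le1$, so $|\zeta-1|\le2ah_J^t$. We have $q_t^-=q_t\zeta/\bar\zeta$ with $\bar\zeta=\mathbb E_{q_t}\zeta$. Therefore
$$\mathrm{TV}(q_t,q_t^-)\le\tfrac12\big(|1-\bar\zeta|+\mathbb E_{q_t}|\zeta-1|\big)\le2a\,\mathbb E_{q_t}h_J^t.$$
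By Lemma 2, the error probability given $(S,C,J,z,t)$ is at most
$$\mathbb E_{q_t^-}\ell(w^{-,t},z)+4a\,\mathbb E_{q_t}h_J^t.\tag{9}$$

*The first term.* Both $q_t^-$ and $w^{-,t}$ depend only on $C^-$ and $z_1,\dots,z_{t-1}$. So we may replace $z$ by $z_t$ in expectation. By (7),
$$\mathbb E_{q_t^-}\ell(w^{-,t},z_t)\le(1+a)(F^-_{t+1}-F^-_t).$$
Here $F_1^-=0$ and $F^-_{M+1}\le G^-_{M+1}(\theta^*)+H\log|\mathcal N|$. A step costs at most one, and costs nothing unless its image is stolen. Hence $\mathbb EG^-_{M+1}(\theta^*)\le MR(\theta^*)$. Averaged over $t$, the first term of (9) has expectation at most $(1+a)\beta$.

*The second term.* We have $F_t=\mathbb E_{q_t}G_t+H\,\mathrm{KL}(q_t\|\mathrm{Unif}(\mathcal N))$. Averaging over $J$ and using Lemma 1(a),
$$\mathbb E_J\mathbb E_{q_t}h_J^t\le\frac2K\mathbb E_{q_t}G_t\le\frac2KF_t\le\frac2K\big(G_{M+1}(\theta^*)+H\log|\mathcal N|\big).$$
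Let $\phi(z)$ be the probability that one random name steals $z$ under $\theta^*$. Then
$$\mathbb EG_{M+1}(\theta^*)\le M\,\mathbb E[1-(1-\phi)^K]\le\frac{MK}{K-1}\mathbb E[1-(1-\phi)^{K-1}]=\frac{MK}{K-1}R(\theta^*).$$
Since $M\le K-1$, the second term of (9) has expectation at most $8a\beta$. ∎

### A.4 Proof of Theorem 2(b)

We use Assouad's method [24]. Let $m=\lfloor D/2\rfloor\ge D/4$. By a volume comparison, the ball of radius $B$ contains at least $(B/3\rho)^d\ge e^{D/2}\ge2^m$ points at mutual distance at least $3\rho$. Label $2^m$ of them $\theta_\sigma$, for $\sigma\in\{\pm1\}^m$. Choose a smooth map $\gamma:\mathbb R^d\to[-1,1]^m$ equal to $\sigma$ on the $\rho$-ball around each $\theta_\sigma$.

**The model.** A name is a pair $c=(u,\kappa)$, with $u$ on the unit circle and a color $\kappa\in[K]$. An image is either a point $x$ of the circle or a triple $(k,\kappa_+,\kappa_-)\in[m]\times[K]^2$. The scores are
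$$s_\theta(x,c)=\langle x,u\rangle,\qquad s_\theta((k,\kappa_+,\kappa_-),c)=\sum_{\xi=\pm1}(3+\xi\gamma_k(\theta))\mathbf 1\{\kappa=\kappa_\xi\}+\frac{u_1}2 .$$
This is a finite-dimensional inner product of a nonzero image vector with a bounded text vector. One extra coordinate makes the text norm constant, after which cosine similarity gives the same rankings.

**The tasks.** Put $p=\varepsilon/m$ and $\eta=\sqrt{m/(2\varepsilon M)}\le1/2$. In task $\sigma$, the name $(u,\kappa)$ is uniform and all images of a class are identical. With probability $1-mp$ the image is $u$. For each $k$, with probability $p$ it is a triple with first entry $k$, formed as follows. Draw a sign $\xi$ with mean $\eta\sigma_k$, set $\kappa_\xi=\kappa$, and draw $\kappa_{-\xi}$ uniformly.

The likelihood of a triple given a name of color $\kappa$ is
$$\frac pK\sum_{\xi=\pm1}\frac{1+\xi\eta\sigma_k}2\mathbf 1\{\kappa=\kappa_\xi\}.\tag{10}$$
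Every prompt within $\rho$ of $\theta_\sigma$ selects a name maximizing (10), almost surely without ties. It is also almost surely correct on circle images. Hence $R^*_\rho$ equals the Bayes error, which is at most $mp=\varepsilon$.

**Reduction to testing.** Let $\mathcal E_k$ be the event that the test image is a triple $(k,\kappa_+,\kappa_-)$ with $\kappa_+\ne\kappa_-$, and that each of these colors occurs exactly once in $C$. With the convention $0^0=1$,
$$\Pr(\mathcal E_k)=p(1-1/K)^2(1-2/K)^{K-2}\ge p/30.$$
On $\mathcal E_k$, the likelihoods (10) of the listed names sum to $p/K$. So the law of the list and the image given $\mathcal E_k$ does not depend on $\sigma$.

Given a predictor and $S$, draw a test input from this law. Set $\hat\sigma_k=+1$ if the predictor picks the name of color $\kappa_+$, and $\hat\sigma_k=-1$ otherwise. If $\hat\sigma_k\ne\sigma_k$, its choice has posterior probability at least $\eta$ below that of the Bayes choice. Its excess error is therefore at least
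$$\frac{p\eta}{30}\sum_k\Pr(\hat\sigma_k\ne\sigma_k).$$

For two tasks that differ only in $\sigma_k$, the Hellinger affinity of one class is at least
$$1-p+p\sqrt{1-\eta^2}\ge1-p\eta^2=1-\frac1{2M}.$$
The affinity of $S$ is thus at least $1/2$. By Le Cam's inequality, the two error probabilities of any test sum to at least half the squared affinity, hence to at least $1/8$. For uniform $\sigma$, it follows that $\Pr(\hat\sigma_k\ne\sigma_k)\ge1/16$. The average excess error is at least $\varepsilon\eta/480\ge\sqrt{\varepsilon D/M}/1400$. ∎

### A.5 Proof of Proposition 1

Let $m=d-1$ and $\theta=(\theta_0,\dots,\theta_m)$. Write $\mathrm{cl}(y)=\min\{1,\max\{0,y\}\}$. A name consists of a uniform point $u$ on the unit circle and an independent type. For $\sigma\in\{\pm1\}^m$, the model and the task are as follows.

| Type | Probability in task $\sigma$ | Embedding of every image | Text embedding |
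|---|---|---|---|
| plain | $3/4-m/M$ | $(3,0,u)$ | $(0,1,u)$ |
| hard | $1/4$ | $(3,0,u)$ | $(0,1,\mathrm{Rot}_\omega u)$ |
| rare $(k,\xi)\in[m]\times\{\pm1\}$ | $\mathbf 1\{\xi=\sigma_k\}/M$ | $(0,0,u)$ | $(\sin\alpha,\cos\alpha,u)$ |

Here $\mathrm{Rot}_\omega$ is rotation by $\omega=\pi\,\mathrm{cl}(2-\theta_0)$, and $\alpha=\frac\pi2\mathrm{cl}(\theta_0-\xi\theta_k)$. All text embeddings have norm $\sqrt2$, so we may compare inner products.

Suppose $\theta_0\ge2$ and $\sigma_k\theta_k\ge\theta_0$ for all $k$. Then every name that occurs has embedding $(0,1,u)$, so $R=0$, and $\hat R=0$ almost surely. For every $\rho$, this region contains the $\rho$-ball around $(2+\rho,(2+3\rho)\sigma)$.

At $\theta=0$, almost surely exactly the hard images are misclassified, so $R(0)=1/4$. Whenever $\theta_0\le1$, a hard image has the least possible score $-1$ with its own name and is stolen by every other name. Hence, almost surely, $\hat R(\hat\theta)<\hat R(0)$ implies $\hat\theta_0>1$.

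Now draw $\sigma$ uniformly. Let $V$ be the set of indices $k$ whose rare type occurs in $C^-$ but not in $S$. Given $S$, $\hat\theta$ and $V$, the signs $(\sigma_k)_{k\in V}$ are independent and uniform.

Suppose $\hat\theta_0>1$ and $\sigma_k\hat\theta_k\le0$ for some $k\in V$. The corresponding name has $\alpha=\pi/2$. It scores at least $2$ on every plain or hard image, while the true name scores at most $1$. The test class is rare with probability $m/M$. So the expectation in Proposition 1, averaged over $\sigma$, is at most $m/M+\mathbb E2^{-|V|}$.

Multinomial counts $n_k$ are negatively associated [25]. In particular, $\mathbb E\prod_kf_k(n_k)\le\prod_k\mathbb Ef_k(n_k)$ for nonnegative functions $f_k$ that are all nondecreasing or all nonincreasing. Let $q=1-(1-1/M)^{K-1}\ge(K-1)/(2M)$. Applying this inequality first to the counts in $C^-$ and then to those in $S$ gives
$$\mathbb E2^{-|V|}\le\Big(1-\frac q2\Big(1-\frac1M\Big)^M\Big)^m\le e^{-mq/8}\le\exp\Big(-\frac{m(K-1)}{16M}\Big).$$
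The claimed bound holds on average over $\sigma$, and therefore for some $\sigma$. ∎
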